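# Optimal Ensembles for the Euclidean Diversity Loss in Quality-Diversity Pre-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Quality-diversity pre-training describes each member of an ensemble by its invariances to $K$ augmentations, and pushes these vectors apart with an exponential pairwise loss. We ask which invariance strengths this loss selects. We study the loss on its own, with Euclidean distance, inverse temperature $t$, and $N$ members that range freely over the cube of strengths. At the scales of the original method, every member of every local minimiser has at most one ($t=1$) or two ($t=2$) intermediate strengths. For global minimisers in high dimension there is a sharp threshold at $t=c_*\sqrt K$, where $c_*\approx1.125$. Between $t=1$ and the threshold, almost all members are vertices of the cube, whatever the value of $N$. Above it, almost none are once $N\gg2^K$. For $t=c\sqrt K$ and sufficiently large $N$, the distribution of strengths converges to the solution of a one-dimensional entropic transport problem. This limit is purely atomic for every $c$, and finitely supported for large $c$. The same analysis gives the exponential growth rate of the maximum diversity of Euclidean cubes at these scales.

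## 1. Introduction

The invariances of a pre-trained feature determine which downstream tasks it serves well. Recognition benefits from ignoring pose, whereas pose estimation does not. Quality Diversity for Vision (QD4V), due to Chavhan, Gouk, Li and Hospedales [1], therefore trains an ensemble whose members have different invariances. Each member has a *phenotype*: the vector of cosine similarities between its feature for an image and its features for $K$ augmented views.

Classical quality-diversity methods spread phenotypes by placing a grid on the behaviour space [2]. QD4V replaces the grid by a repulsion that decays exponentially with distance. A grid contains graded strengths by construction, including features that are partly invariant to several augmentations at once. Does the repulsion ever ask for such features?

We first answer this at the scale used in [1]. For nonnegative features, every member of a locally optimal ensemble lies on an edge of the cube of phenotypes. For signed features it lies on a two-dimensional face. Adding members does not change this.

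Our second contribution concerns the obvious remedy, which is to shorten the range of the repulsion with an inverse temperature $t$. In fixed dimension this works: as $t\to\infty$, the optimal distribution of phenotypes becomes uniform [5]. We show that for large $K$, optimal ensembles of every size remain almost entirely on the vertices until $t$ reaches $c_*\sqrt K$. We determine $c_*$ exactly.

Finally, we describe large ensembles at every scale $t=c\sqrt K$. Their limiting distribution of strengths is always discrete. For large $c$ it has finitely many levels, so the loss that was introduced to replace a grid produces one.

## 2. Related Work

**Quality diversity:** Pairwise repulsion replaces the archive of [2] both in QD4V and in the recent Soft QD method [3]. The latter uses a Gaussian kernel, and reports that mapping a bounded behaviour space onto an unbounded one is critical in practice. We are not aware of an earlier characterisation of the minimisers of the QD4V loss.

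**Maximum diversity:** The reciprocal of the infinite-ensemble optimum is the *maximum diversity* of a metric space [4, 5]. For Euclidean sets of positive volume, Leinster and Roff [5] give its asymptotics and the limit of the maximising measure as $t\to\infty$ in fixed dimension. They leave open the form of the measure at finite scale. We treat cubes as the dimension grows. Cubes with the $\ell_1$ distance are already understood, because that kernel factorises [6].

**Energy minimisation:** That repulsive energies can drive mass to the boundary goes back at least to Björck [7], and Laplacian tests for the support of minimisers appear in [8]. Theorem 1 combines such a test with a variance bound. Theorem 2 uses positive definiteness as in linear programming bounds for codes [9]. There the points are confined to the vertices by assumption, whereas here we have to prove it. Proposition 4 adapts Plotkin's averaging argument [10].

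**Information theory and transport:** Our variational formula resembles the expurgated exponents of constant-composition codes [11]. We use properties of entropic transport established by Feydy et al. [12]. The idea of deducing finite support from analyticity is due to Smith [13].

## 3. Methodology

### 3.1. Background

Fix an image and rescale the phenotypes of the $N\ge2$ members to points $x_i\in[0,1]^K$. The diversity loss is

$$\mathcal L_t=\sum_{i\ne j}\exp(-t\|x_i-x_j\|).\tag{1}$$

The loss of [1] has $t=1$ for nonnegative features, whose cosines lie in $[0,1]$, and $t=2$ for signed features. The norm is not specified in [1]. We take it to be Euclidean unless stated otherwise. A *ground state* is a global minimiser of Eq. 1. A coordinate in $(0,1)$ is an *intermediate strength*.

There is a reason to study Eq. 1 alone. In supervised QD4V, the quality terms see only unaugmented images. Suppose that all images and views are distinct, and that their features are free variables of dimension at least two, as in [14]. The feature of a view then enters the objective only through its cosine. That cosine can take any value in its range, provided in the nonnegative case that the clean feature has a zero entry. A minimiser of the full objective must therefore form a ground state on each image.

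### 3.2. Large Ensembles

For a probability measure $\mu$ on the cube, let

$$\mathcal E_t(\mu)=\iint e^{-t\|x-y\|}\,d\mu(x)\,d\mu(y),\qquad D(K,t)=\frac1{\min_\mu\mathcal E_t(\mu)}.$$

Here $D$ is the maximum diversity, and a minimiser of $\mathcal E_t$ is called a *maximising measure*. Comparison with $N$ independent samples from it shows that the empirical measure $\mu$ of a ground state satisfies

$$\mathcal E_t(\mu)\le 1/D(K,t)+1/N.\tag{2}$$

We summarise a member $x$ by its distribution of strengths, $\hat P_x=K^{-1}\sum_a\delta_{x_a}$. For a probability measure $P$ on $[0,1]$, define

$$J_c(P)=\inf_{X\sim P,\;X'\sim P}\Big\{I(X;X')+c\sqrt{\mathbb E(X-X')^2}\Big\},\qquad V(c)=\sup_PJ_c(P).\tag{3}$$

The infimum is over couplings, $I$ is mutual information, and logarithms are natural. With $h_2$ the binary entropy, put

$$c_*=\max_{0<p<1}\frac{h_2(p)}{\sqrt p}\approx1.125.$$

### 3.3. Theoretical Analysis

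Our first result holds for all $N$ and $K$.

**Theorem 1.** *If a member of a local minimiser of $\mathcal L_t$ has $k$ intermediate strengths, then $k-1\le t\sqrt k/2$. In particular, $k\le1$ for $t=1$ and $k\le2$ for $t=2$.*

The next result locates the scale at which ground states can leave the vertices.

**Theorem 2.**

*(a) For each $c<c_*$ there are $\eta>0$ and $K_0$ with the following property. For all $K\ge K_0$, $N\ge2$ and $1\le t\le c\sqrt K$, at most $Ne^{-\eta t\sqrt K}$ members of a ground state are not vertices.*

*(b) Let $c>c_*$ and $t=c\sqrt K$. If $K\to\infty$ and $N/2^K\to\infty$, the fraction of members of a ground state that are vertices tends to zero.*

Our main result describes large ensembles on both sides of this threshold.

**Theorem 3.** *Fix $c>0$, and let $t=c\sqrt K$ with $K\to\infty$.*

*(a) $J_c$ has a unique maximiser $P_c$, and $K^{-1}\log D(K,t)\to V(c)$.*

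*(b) Let $\mu_K$ be a maximising measure, or the empirical measure of a ground state with $N\ge e^{V(c)K}$. For every weak neighbourhood $O$ of $P_c$, the mass $\mu_K\{x:\hat P_x\notin O\}$ decays exponentially in $K$.*

*(c) $P_c$ is purely atomic and has finite entropy. It equals $\frac12(\delta_0+\delta_1)$ exactly when $c\le c_*$.*

*(d) For all sufficiently large $c$, $P_c$ has a finite number $M(c)$ of atoms. As $c\to\infty$, $M(c)/c\to\infty$ and $V(c)=\log c+\frac12\log\frac e{2\pi}+o(1)$.*

A simpler bound covers small ensembles at every temperature.

**Proposition 4.** *For any $t>0$, and any $\ell_p$ norm with $1\le p<\infty$ in Eq. 1, a ground state satisfies*

$$\Big(\frac1{NK}\sum_{i,a}x_{ia}(1-x_{ia})\Big)^2\le\frac16\Big(\frac1{2N}+\sqrt{\frac{\log N}K}\Big).$$

**Discussion** The constant $c_*$ has a simple meaning. Under the uniform measure on the vertices, pairs that differ in $pK$ coordinates contribute about $2^{-K}e^{K(h_2(p)-c\sqrt p)}$ to the energy. For $c>c_*$, coincident pairs dominate, so it pays to leave the vertices. The difficulty in Theorem 2(a) is uniformity in $N$. For exponential $N$, choosing the best vertices is a coding problem, and our proof has to avoid solving it. All proofs are in the supplementary material.

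## 4. Results

**Does the loss fill the behaviour space?** At the original scale it does not. Divide each axis into $M$ bins. By Theorem 1, a local minimiser with $t=1$ meets at most $K2^{K-1}M$ of the $M^K$ cells. For eight augmentations and ten bins this is about $0.01\%$ of the cells, however many members there are.

**Does a temperature restore graded strengths?** In high dimension, two things are needed. By Theorem 2, $t$ must reach $(c_*-o(1))\sqrt K$. By Proposition 4, a growing ensemble must also be exponentially large: if $N\to\infty$ and $\log N=o(K)$, almost all strengths approach $0$ or $1$.

**What replaces the vertices?** For large fixed $c$ and $N\ge e^{V(c)K}$, Theorem 3 places almost every member within distance $o(\sqrt K)$ of the finite grid $(\operatorname{supp}P_c)^K$.

**Does the norm matter?** For large ensembles it does. With the $\ell_1$ norm, the product of $K$ copies of $(\delta_0+\delta_1+t\,\mathrm{Leb})/(2+t)$ has constant potential, and is therefore a maximising measure. A fraction $t/(2+t)$ of its strengths is spread continuously.

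**What is not settled?** We do not know whether $P_c$ has finite support for every $c>c_*$. We also do not determine the limit for $c>c_*$ and $N=e^{RK}$ with $0<R<V(c)$. Finally, our results concern freely chosen phenotypes on one image. Limited capacity, incomplete training and averaging over images can all give intermediate values in a trained network.

## 5. Conclusion

We asked which invariance strengths the Euclidean diversity loss selects. At its original scale, all but at most two of each member's strengths are extreme. In high dimension, almost all members of a ground state are vertices up to the sharp threshold $c_*\sqrt K$. At every scale $c\sqrt K$, sufficiently large ensembles have a discrete limiting distribution of strengths. A natural next step is to include a quality cost that depends on the phenotype.

## References

[1] R. Chavhan, H. Gouk, D. Li, T. Hospedales. Quality diversity for visual pre-training. *ICCV*, 2023.

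[2] J.-B. Mouret, J. Clune. Illuminating search spaces by mapping elites. *arXiv*, 2015.

[3] S. Hedayatian, S. Nikolaidis. Soft quality-diversity optimization. *ICLR*, 2026.

[4] M. Meckes. Positive definite metric spaces. *Positivity*, 2013.

[5] T. Leinster, E. Roff. The maximum entropy of a metric space. *Quart. J. Math.*, 2021.

[6] T. Leinster. The magnitude of metric spaces. *Doc. Math.*, 2013.

[7] G. Björck. Distributions of positive mass, which maximize a certain generalized energy integral. *Ark. Mat.*, 1956.

[8] D. Balagué, J. A. Carrillo, T. Laurent, G. Raoul. Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.*, 2013.

[9] H. Cohn, Y. Zhao. Energy-minimizing error-correcting codes. *IEEE Trans. Inf. Theory*, 2014.

[10] M. Plotkin. Binary codes with specified minimum distance. *IRE Trans. Inf. Theory*, 1960.

[11] I. Csiszár, J. Körner. *Information Theory*. Cambridge University Press, 2011.

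[12] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.

[13] J. G. Smith. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control*, 1971.

[14] D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. *arXiv*, 2020.

[15] N. Wiener. Tauberian theorems. *Ann. of Math.*, 1932.

# Supplementary Material

Throughout, $C$ denotes an absolute constant that may change between lines. We write $U_i(z)=\sum_{j\ne i}e^{-t\|z-x_j\|}$ and $U_i=U_i(x_i)$. In a local or global minimiser of the loss, $x_i$ is respectively a local or global minimiser of $U_i(\cdot)$ on the cube.

## A. Proof of Theorem 1

Let $A$ be the set of the $k\ge1$ intermediate coordinates of $x_i$. If another member coincided with $x_i$, then for $a\in A$ and small $\epsilon>0$,

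$$U_i(x_i+\epsilon e_a)+U_i(x_i-\epsilon e_a)-2U_i\le-2t\epsilon+O(\epsilon^2)<0.$$

This is impossible, so $r_j=\|x_j-x_i\|>0$ for all $j\ne i$.

Let $\rho_j\le r_j$ be the norm of the restriction of $x_j-x_i$ to $A$. Let $w_j$ be probability weights proportional to $e^{-tr_j}/r_j$. The vanishing of the gradient gives $x_{ia}=\sum_jw_jx_{ja}$ for $a\in A$. A random variable in $[0,1]$ has variance at most $1/4$, so $\sum_jw_j\rho_j^2\le k/4$.

The Laplacian of $U_i$ in the coordinates $A$ is nonnegative at $x_i$, and equals

$$\sum_j\frac{te^{-tr_j}}{r_j}\Big(\frac{t\rho_j^2}{r_j}+\frac{\rho_j^2}{r_j^2}-k\Big).$$

Hence $k-1\le t\sum_jw_j\rho_j\le t\sqrt k/2$. ∎

## B. Proof of Theorem 2(a)

Put $a_\beta=(1+e^{-\beta})/2$ and $\Psi_\gamma(\beta)=-\log a_\beta+\gamma^2/(4\beta)$.

The derivative of $h_2(p)/\sqrt p$ has the sign of $(1+p)\log(1-p)-p\log p$. This function is strictly concave and vanishes at $0$. Its only root in $(0,1)$ is $p_*\approx0.2415$. Thus $c_*\approx1.1249$, and we set $u_*=1/(2\sqrt{p_*})\approx1.017$.

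Since $-\log a_\beta=\min_p\{\log2-h_2(p)+\beta p\}$ and $\beta p+c_*^2/(4\beta)\ge c_*\sqrt p$, we have

$$\Psi_{c_*}(\beta)\ge\log2,\quad\text{with equality at }\beta=c_*u_*.\tag{4}$$

**Lemma 1.** *For $0<\gamma\le c_*$ and $u\ge u_*$,*

$$\Psi_\gamma(\gamma u)-\Psi_\gamma(\gamma u_*)\ge\gamma\int_{u_*}^u\Big(\frac1{1+e^{\gamma v}}-\frac1{1+e^{c_*v}}\Big)dv\ge0.$$

*Proof.* The left side divided by $\gamma$ equals $\int_{u_*}^u\big[(1+e^{\gamma v})^{-1}-(4v^2)^{-1}\big]dv$. By Eq. 4 this integral is nonnegative when $\gamma=c_*$. Subtract that case. ∎

The next lemma rounds one strength to $0$ or $1$, using a single rule for a whole range of Gaussian kernels. Fix $b=2.4$.

**Lemma 2.** *(i) For $0<\beta\le b$ and $s\in[0,1]$, we have $\frac12\big(e^{-\beta s^2}+e^{-\beta(1-s)^2}\big)\ge a_\beta$.*

*(ii) Let $\alpha=1/600$. For each $s\in(0,\frac12]$ there is a random $Z\in\{0,1\}$ with $\mathbb E|Z-s|\le Cs$ such that, for all $y\in[0,1]$ and $0<\beta\le b$,*

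$$\mathbb E\,e^{-\beta(Z-y)^2}\le(1-\alpha\beta s)\,e^{-\beta(s-y)^2}.$$

*Proof.* Let $g_\beta(s)=(1-e^{-\beta s^2})/(1-e^{-\beta})$. This is the slope of the concave function $q\mapsto q^{s^2}$ across $[e^{-\beta},1]$, so it increases with $\beta$.

With $w=(s-\frac12)^2$,

$$\log\big(e^{-bs^2}+e^{-b(1-s)^2}\big)=\text{const}-bw+\log\cosh(b\sqrt w).$$

This is concave in $w$, because $\tanh z/z$ decreases. Its value at $w=0$ exceeds its value at $w=\frac14$ by $0.6-\log\cosh1.2>0.006$. By concavity, the excess at a general $s$ is at least $0.024\,s(1-s)$. Therefore

$$m:=1-g_b(s)-g_b(1-s)=\frac{e^{-bs^2}+e^{-b(1-s)^2}-1-e^{-b}}{1-e^{-b}}\ge0.024\,s(1-s).$$

Monotonicity in $\beta$ gives $g_\beta(s)+g_\beta(1-s)\le1$, which is (i).

For (ii), set $\Pr(Z=1)=g_b(s)+m/2$ and $\Pr(Z=0)=g_b(1-s)+m/2$. Then $\Pr(Z=1)\le1-g_b(1-s)\le Cs$, so $\mathbb E|Z-s|\le Cs$. The function

$$F(y)=\mathbb E\exp\big(-\beta[(Z-y)^2-(s-y)^2]\big)$$

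is convex, since the exponent is affine in $y$. Using $g_b\ge g_\beta$,

$$F(0)=e^{\beta s^2}\big(1-\Pr(Z=1)(1-e^{-\beta})\big)\le1-\tfrac m2(1-e^{-\beta}).$$

The same bound holds for $F(1)$, and hence on $[0,1]$. Finally, $m\ge s/100$ and $1-e^{-\beta}\ge\beta/3$. ∎

**Lemma 3.** *There is an absolute constant $R_0\ge1$ with the following property. Let $t\ge1$ and $R=\max\{t/(2b),R_0\}$. Let $U_i^{\rm near}$ be the part of $U_i$ due to members at distance less than $R$. In a ground state, every $x_i$ that is not a vertex satisfies*

$$U_i\le C\sqrt K\,e^t\,U_i^{\rm near}\qquad\text{and}\qquad U_i\ge e^{-tR}.$$

*Proof.* After a reflection, some coordinate of $x_i$ equals $s\in(0,\frac12]$. Replace it by the variable $Z$ of Lemma 2, and consider the factor by which each term of $U_i$ changes.

For a near member, the factor is at most $e^{t|Z-s|}\le1+e^t|Z-s|$. Its expectation is at most $1+Cse^t$.

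Now take a member at distance $r\ge R$, whose corresponding coordinate is $y$. Put $\beta=t/(2r)\le b$ and $\Delta=(Z-y)^2-(s-y)^2$. Then $|\Delta|\le1$ and $\mathbb E\Delta^2\le Cs$. Since $\sqrt{1+u}\ge1+u/2-u^2/2$ for $u\ge-1$, the factor is

$$e^{-t(\sqrt{r^2+\Delta}-r)}\le e^{-\beta\Delta+\beta\Delta^2/r^2}\le e^{-\beta\Delta}+C\beta\Delta^2/R_0^2.$$

For $R_0$ large, Lemma 2 bounds its expectation by $1-\alpha\beta s/2\le1-\alpha s/(4\sqrt K)$.

The replacement cannot lower $U_i$ in expectation, so

$$\frac\alpha{4\sqrt K}\,(U_i-U_i^{\rm near})\le Ce^t\,U_i^{\rm near}.$$

This gives the first claim. It also shows that a near member exists, which gives the second. ∎

**Splitting the kernel.** Put $\gamma=t/\sqrt K\le c$ and $T=t\sqrt K=\gamma K$. Since $t\ge1$, we have $t+\log K=o(T)$ uniformly as $K\to\infty$. We use the classical representation

$$e^{-tr}=\int_0^\infty e^{-\beta r^2}\nu(d\beta),\qquad\nu(d\beta)=\frac t{2\sqrt\pi}\,\beta^{-3/2}e^{-t^2/(4\beta)}\,d\beta,$$

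in which $\nu((0,\beta])=\operatorname{erfc}\big(t/(2\sqrt\beta)\big)$.

Let $\beta_0=1.05\gamma<b$. Write $e^{-tr}=k_0(r)+k_1(r)$ for the contributions of $\beta\le\beta_0$ and $\beta>\beta_0$. Let $E_0$ and $E_1$ be the integrals of $a_\beta^K$ against $\nu$ over the same two ranges. These are the $k_0$- and $k_1$-energies of the uniform measure $\lambda$ on the vertices.

Put $v=k_0(0)$, so that $v\le e^{-t^2/(4\beta_0)}=e^{-T/4.2}$. For large $K$ we have $tR\le1.125\,T/4.8$, and hence

$$v\,e^{tR}\le e^{-0.003T}\le\tfrac12.\tag{5}$$

Let $\eta_0>0$ be the integral in Lemma 1 for $\gamma=c$ and $u=1.05$. That integral only increases when $\gamma$ decreases or $u$ increases. Therefore

$$E_1=\int_{\beta_0}^\infty e^{-K\Psi_\gamma(\beta)}\frac{t\,d\beta}{2\sqrt\pi\,\beta^{3/2}}\le\sqrt T\,e^{-K\Psi_\gamma(\gamma u_*)-\eta_0T}.$$

Since $a_\beta$ decreases and $\operatorname{erfc}z\ge e^{-z^2}/(Cz)$ for $z\ge1$,

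$$E_0\ge a_{\gamma u_*}^K\,\nu((0,\gamma u_*])\ge\frac{e^{-K\Psi_\gamma(\gamma u_*)}}{C\sqrt T}.$$

Together these give

$$E_1/E_0\le CTe^{-\eta_0T}.\tag{6}$$

**Counting the non-vertices.** Let $\langle\cdot,\cdot\rangle$ be the positive semidefinite form on measures with kernel $k_0$. Put

$$\xi=\sum_i\delta_{x_i},\qquad Q=\|\xi-N\lambda\|^2,\qquad W=\sum_{i\ne j}k_1(\|x_i-x_j\|).$$

Lemma 2(i) gives $\langle\delta_x,\lambda\rangle\ge E_0=\|\lambda\|^2$ for every $x$ in the cube. Hence $Q\le\|\xi\|^2-N^2E_0$. Comparison with independent random vertices gives

$$\|\xi\|^2+W=\mathcal L_t+Nv\le N^2(E_0+E_1)+Nv.$$

It follows that

$$Q+W\le N(NE_1+v).\tag{7}$$

Let $B$ index the members that are not vertices. Put $\xi_B=\sum_{i\in B}\delta_{x_i}$ and $U_B=\sum_{i\in B}U_i$. By Eq. 5, $e^{-tr}\le2k_1(r)$ for $r<R$. Lemma 3 then yields

$$|B|\,e^{-tR}\le U_B\le C\sqrt K\,e^t\,W.\tag{8}$$

The kernel $k_0$ is nonnegative, so $\|\xi_B\|^2\le\langle\xi_B,\xi\rangle\le U_B+|B|v\le2U_B$. By Cauchy–Schwarz,

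$$|B|\,NE_0\le\langle\xi_B,N\lambda\rangle\le2U_B+\sqrt{2U_BQ}\le3U_B+Q.$$

Combining this with Eqs. 7 and 8,

$$|B|\,(NE_0+e^{-tR})\le C\sqrt K\,e^t\,N(NE_1+v).$$

Thus $|B|/N\le C\sqrt K\,e^t\max\{E_1/E_0,\;ve^{tR}\}$. By Eqs. 5 and 6, this is at most $e^{-\eta T}$ for large $K$, with $\eta=\frac12\min\{\eta_0,0.003\}$. ∎

## C. Proofs of Theorem 3 and Theorem 2(b)

### C.1. Entropic transport

Let $S_\beta(P)=\min\{I(X;X')+\beta\,\mathbb E(X-X')^2\}$, where the minimum is over couplings of $P$ with itself. We use the following facts from [12, Propositions 1, 2 and 4], with regularisation parameter $1/\beta$.

- There is a unique continuous $f=f_{\beta,P}$ such that, for all $x\in[0,1]$,
$$e^{-f(x)}=\int e^{f(y)-\beta(x-y)^2}dP(y).\tag{9}$$
It satisfies $S_\beta(P)=2\int f\,dP$.
- $S_\beta$ is weakly continuous and strictly concave, with gradient $2f_{\beta,P}$ at $P$.

In particular,

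$$S_\beta(P')\le2\int f_{\beta,P}\,dP'\quad\text{for all }P'.\tag{10}$$

By Eq. 9, $f_{\beta,P}$ is $2\beta$-Lipschitz. Also $0\le S_\beta\le\beta$. The Arzelà–Ascoli theorem and uniqueness now show that $(\beta,P)\mapsto f_{\beta,P}$ is continuous in the uniform norm.

Let $H(P)=I(X;X)$ be the Shannon entropy, which is infinite unless $P$ is purely atomic. As $\beta\to\infty$, $S_\beta(P)$ increases to $H(P)$. Indeed, the diagonal coupling gives $S_\beta\le H$. If $S_\beta(P)$ stays bounded, the optimal couplings converge to the diagonal one, and mutual information is lower semicontinuous.

Since $c\sqrt\delta=\inf_\beta\{\beta\delta+c^2/(4\beta)\}$,

$$J_c(P)=\inf_{\beta>0}\Big\{S_\beta(P)+\frac{c^2}{4\beta}\Big\}\le\min\{H(P),c\}.\tag{11}$$

So $J_c$ is upper semicontinuous and attains its maximum.

Suppose that $P$ is the midpoint of two distinct maximisers. If the infimum in Eq. 11 is attained for $P$, strict concavity of $S_\beta$ gives $J_c(P)>V(c)$. Otherwise $J_c(P)=H(P)<\infty$, and strict concavity of entropy gives the same contradiction. Thus $P_c$ is unique.

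### C.2. The limit: parts (a) and (b)

**Upper bound on the energy.** Fix $\epsilon>0$. By compactness, there is a finite set $\mathcal B\subset(0,\infty)$ such that $\min_{\beta\in\mathcal B}\{\beta\delta+c^2/(4\beta)\}\le c\sqrt\delta+\epsilon$ for all $\delta\in[0,1]$. For $r\le\sqrt K$ this gives

$$e^{-tr}\le e^{\epsilon K}\sum_{\beta\in\mathcal B}e^{-Kc^2/(4\beta)}e^{-\beta r^2}.$$

Let $\mu$ be $P_c^{\otimes K}$ conditioned on the event

$$\frac2K\sum_af_{\beta,P_c}(x_a)\ge S_\beta(P_c)-\epsilon\quad\text{for all }\beta\in\mathcal B.$$

For large $K$, this event has probability at least $\frac12$ by the law of large numbers.

By Eq. 9, $\prod_ae^{f(x_a)+f(y_a)-\beta(x_a-y_a)^2}$ has integral one under $P_c^{\otimes K}\otimes P_c^{\otimes K}$. Hence $\iint e^{-\beta\|x-y\|^2}d\mu\,d\mu\le4e^{-K(S_\beta(P_c)-\epsilon)}$ for $\beta\in\mathcal B$. Summing over $\mathcal B$,

$$\mathcal E_t(\mu)\le4|\mathcal B|\,e^{-K(V(c)-2\epsilon)}.\tag{12}$$

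**Lower bound on the energy.** For each $P$, choose $\beta$ with $S_\beta(P)+c^2/(4\beta)<J_c(P)+\epsilon$, and put $f=f_{\beta,P}$. The set

$$O_P=\Big\{P':2\int f\,dP'+\frac{c^2}{4\beta}<J_c(P)+\epsilon\Big\}$$

is an open neighbourhood of $P$ that does not depend on $K$.

Given any $\mu$, let $\mu'$ be its restriction to $\{x:\hat P_x\in O_P\}$. For the kernel $e^{-\beta\|x-y\|^2}$, the measure $(e^fP)^{\otimes K}$ has energy one and potential $e^{-\sum_af(x_a)}$. We apply Cauchy–Schwarz for this kernel, together with $tr\le\beta r^2+t^2/(4\beta)$, and obtain

$$\mathcal E_t(\mu)\ge e^{-Kc^2/(4\beta)}\Big(\int e^{-\sum_af(x_a)}d\mu'\Big)^2\ge\mu\{\hat P_x\in O_P\}^2\,e^{-K(J_c(P)+\epsilon)}.\tag{13}$$

Some finite number $n$ of the sets $O_P$ cover all probability measures on $[0,1]$. So every $\mu$ has $\mathcal E_t(\mu)\ge n^{-2}e^{-K(V(c)+\epsilon)}$. With Eq. 12, this proves (a).

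For (b), we may take $O$ open. On its compact complement, $J_c\le V(c)-3\epsilon$ for some $\epsilon>0$. Cover the complement by finitely many $O_P$ with $P\notin O$. By (a) and Eq. 2, $\mathcal E_t(\mu_K)\le e^{-K(V(c)-\epsilon)}$ for large $K$. Eq. 13 then gives $\mu_K\{\hat P_x\in O_P\}\le e^{-\epsilon K/2}$ for each of these sets. ∎

### C.3. Discreteness: part (c) and Theorem 2(b)

**Lemma 4.** *If $H(P_c)>V(c)$, then $P_c$ has finite support.*

*Proof.* Write $P=P_c$ and $V=V(c)$. By hypothesis, the set

$$A=\{\beta:S_\beta(P)+c^2/(4\beta)=V\}$$

is a nonempty compact subset of $(0,\infty)$.

Fix $P'$ and let $P^\epsilon=(1-\epsilon)P+\epsilon P'$. Concavity gives $S_\beta(P^\epsilon)\ge(1-\epsilon)S_\beta(P)$, while $J_c(P^\epsilon)\le V$. For small $\epsilon$, the infimum in Eq. 11 for $P^\epsilon$ is therefore attained at some $\beta_\epsilon$ in a fixed compact subinterval of $(0,\infty)$. With $f_\epsilon=f_{\beta_\epsilon,P^\epsilon}$, Eq. 10 gives

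$$2\int f_\epsilon\,dP^\epsilon=S_{\beta_\epsilon}(P^\epsilon)\le V-\frac{c^2}{4\beta_\epsilon}\le S_{\beta_\epsilon}(P)\le2\int f_\epsilon\,dP.$$

Thus $\int f_\epsilon\,d(P'-P)\le0$. Letting $\epsilon\to0$ along a subsequence, we find $\beta\in A$ with $\int f_{\beta,P}\,d(P'-P)\le0$.

This holds for every $P'$. By the minimax theorem, there is a probability measure $\theta$ on $A$ such that $F=\int f_{\beta,P}\,\theta(d\beta)$ satisfies $F\le\int F\,dP$ on $[0,1]$. So $F$ is constant on the support of $P$.

The right side of Eq. 9 is entire in $x$, jointly continuous in $(\beta,x)$, and positive for real $x$. Since $A$ is compact, $F$ extends to a real-analytic function on $\mathbb R$. This extension tends to infinity as $x\to\infty$, so it is not constant. Each of its level sets therefore meets $[0,1]$ in a finite set. ∎

By Eq. 11, the only alternative to Lemma 4 is $H(P_c)=V(c)<\infty$. In both cases $P_c$ is purely atomic with finite entropy.

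**The binary range.** Let $P^{\rm bin}=\frac12(\delta_0+\delta_1)$. Solving Eq. 9 gives $S_\beta(P^{\rm bin})=-\log a_\beta$ and

$$2f_{\beta,P^{\rm bin}}(x)=\log a_\beta-2\log\tfrac12\big(e^{-\beta x^2}+e^{-\beta(1-x)^2}\big).$$

For $\beta\le b$, Lemma 2(i) and Eq. 10 show that $S_\beta(P)\le-\log a_\beta$ for all $P$. If $c\le c_*$, Lemma 1 shows that $\Psi_c$ attains its minimum at some $\beta\le cu_*<b$. Then $J_c(P)\le\Psi_c(\beta)=J_c(P^{\rm bin})$ for all $P$, so $P_c=P^{\rm bin}$.

**Above the threshold.** For uniform marginals with $\mathbb E(X-X')^2=\delta$, the Gaussian entropy bound gives $I(X;X')\ge-\frac12\log(2\pi e\delta)$. Minimising over $\delta$,

$$S_\beta(\mathrm{Leb})\ge\tfrac12\log(\beta/\pi).\tag{14}$$

Let $c>c_*$ and $P=(1-\epsilon)P^{\rm bin}+\epsilon\,\mathrm{Leb}$. By concavity and Eq. 4,

$$S_\beta(P)+\frac{c^2}{4\beta}\ge(1-\epsilon)\Big(\log2+\frac{c^2-c_*^2}{4\beta}\Big)+\epsilon\,S_\beta(\mathrm{Leb}).$$

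For $\beta\ge\pi e^2$, the right side is at least $\log2+\epsilon(1-\log2)$. For $\beta\le\pi e^2$ and small $\epsilon$, it also exceeds $\log2$ by a fixed amount. Hence $V(c)>\log2\ge J_c(P^{\rm bin})$, which completes (c).

Finally, a measure with mass $m$ on the vertices has energy at least $m^22^{-K}$. For a ground state, Eq. 2 and part (a) give

$$m^2\le e^{-K(V(c)-\log2-o(1))}+2^K/N.$$

This proves Theorem 2(b). ∎

### C.4. Large scales: part (d)

Put $\beta=c^2/2$ and $\sigma^2=1/(4\beta)$. Let $X\sim P_c$ and $Y=X+\sigma G$, where $G$ is an independent standard Gaussian. Write $q$ for the density of $Y$ and $h$ for differential entropy.

**The value.** Draw $X'$ from the law of $X$ given $Y$, conditionally independently of $X$. Let $w=\mathbb E\big(Y-\frac12(X+X')\big)^2$. The parallelogram identity gives $\beta\,\mathbb E(X-X')^2=1-w/\sigma^2$. Conditional independence gives

$$I(X;X')=h(Y)-2h(Y|X)+h(Y|X,X')\le h(Y)-\log(2\pi e\sigma^2)+\tfrac12\log(2\pi ew).$$

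The sum of these two expressions is largest at $w=\sigma^2/2$. Hence $S_\beta(P_c)\le h(Y)+\frac12\log(\beta/\pi)$.

Put $\ell(c)=\log c+\frac12\log\frac e{2\pi}$. Eqs. 11 and 14 now give

$$\ell(c)\le J_c(\mathrm{Leb})\le V(c)\le\ell(c)+h(Y).$$

In particular, $h(Y)\ge0$. Compare $q$ with the density $\rho(y)=e^{-\operatorname{dist}(y,[0,1])/\sqrt\sigma}/(1+2\sqrt\sigma)$. We find

$$0\le\mathrm{KL}(q\|\rho)\le-h(Y)+3\sqrt\sigma.$$

So $h(Y)\to0$ as $c\to\infty$, and $V(c)=\ell(c)+o(1)$. By Pinsker's inequality, $q\to\mathbf 1_{[0,1]}$ in $L^1$.

**The atoms are light.** We use Wiener's theorem [15]: the translates of an integrable function whose Fourier transform has no zeros span a dense subspace of $L^1(\mathbb R)$.

Fix $\tau,\epsilon>0$. Approximate the uniform density on $[-\tau,\tau]$, to within $\epsilon$ in $L^1$, by a finite combination of translates of the standard Gaussian density. Call its coefficients $\alpha_k$ and its shifts $z_k$, so that $|\sum_k\alpha_k-1|\le\epsilon$.

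Rescale by $\sigma$ and convolve with $P_c$. The density $q_\tau$ of $P_c*\mathrm{Unif}[-\tau\sigma,\tau\sigma]$ is then within $\epsilon$ of $\sum_k\alpha_kq(\cdot-\sigma z_k)$, which converges to $(\sum_k\alpha_k)\mathbf 1_{[0,1]}$. Since $\epsilon$ was arbitrary, $q_\tau\to\mathbf 1_{[0,1]}$ in $L^1$.

Fix $\delta\in(0,1)$. There are at most $1/(\delta\sigma)$ atoms of mass at least $\delta\sigma$. Their $\tau\sigma$-neighbourhoods have total length at most $2\tau/\delta$, so their total mass is at most $2\tau/\delta+o(1)$. Since $\tau$ was arbitrary, this mass tends to zero.

**The entropy.** With probability tending to one, both $P_c\{X\}<\delta\sigma$ and $q(Y)\ge\frac12$. On that event, the posterior probability of $X$ given $Y$ is at most $2\delta/\sqrt{2\pi}<\delta$. Hence $\liminf H(X|Y)\ge\log(1/\delta)$ for every $\delta$, so $H(X|Y)\to\infty$.

Also $I(X;Y)=h(Y)-\frac12\log(2\pi e\sigma^2)=\log c+O(1)$. It follows that

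$$H(P_c)-\log c=I(X;Y)-\log c+H(X|Y)\to\infty.$$

For large $c$ we therefore have $H(P_c)>V(c)$, and Lemma 4 gives finite support. Finally, $M(c)\ge e^{H(P_c)}$, so $M(c)/c\to\infty$. ∎

## D. Proof of Proposition 4

Put $d=K/2-\sqrt{K\log N}$. If $d\le0$, the right side of the claim is at least $1/12$ and there is nothing to prove. Otherwise, Hoeffding's inequality and a union bound give $N$ vertices whose pairwise Hamming distances are all at least $d$.

The function $u\mapsto e^{-tu^{1/p}}$ is convex and decreasing. By Jensen's inequality, the mean of $\|x_i-x_j\|_p^p$ over distinct pairs in a ground state is at least $d$. The same then holds for $\|x_i-x_j\|_1\ge\|x_i-x_j\|_p^p$.

Let $F_a$ be the empirical distribution function of coordinate $a$, and put $m_a=N^{-1}\sum_ix_{ia}(1-x_{ia})$. Integration by parts gives $m_a=\int_0^1(1-2u)\big(\frac12-F_a(u)\big)du$. So $m_a^2\le\frac13\int_0^1(F_a-\frac12)^2$, and

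$$\frac1{N^2}\sum_{i,j}|x_{ia}-x_{ja}|=2\int_0^1F_a(1-F_a)\le\frac12-6m_a^2.$$

Averaging over $a$,

$$6\Big(\frac1K\sum_am_a\Big)^2\le\frac12-\Big(1-\frac1N\Big)\frac dK\le\frac1{2N}+\sqrt{\frac{\log N}K}.\qquad∎$$
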